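# Sequential Augmented Regression for Agnostic Logistic Models: Optimal Label Complexity and the Value of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression is often fitted to a pool whose covariates are known and whose labels must be bought. We ask how many labels are needed to come within a factor $1+\varepsilon$ of the best loss on the whole pool, with no statistical model for the labels. In dimension $d$, with the standard complexity parameter $\mu$, the best known bound is $d\mu/\varepsilon^2$ times polylogarithmic factors. We show that the answer is $\Theta(d\mu/\varepsilon^2)$. The upper bound comes from Sequential Augmented Regression (SAR), which adapts the augmented score of Generative Augmented Inference. SAR imputes every label, corrects the imputation with one inverse-probability-weighted query, and refits on the whole pool. It solves polynomially many convex programs, and it satisfies an oracle inequality for every label vector, including separable ones. We prove a matching lower bound for all algorithms. We also prove that nonadaptive algorithms need $\Omega(d\mu\log d/\varepsilon^2)$ labels, so no label-oblivious sampling scheme can be optimal. The same label complexity holds for the hinge loss.

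**Keywords:** Active Learning, Logistic Regression, Label Complexity, Lewis Weights

## 1. Introduction

A firm may hold the attributes of millions of customers and be able to survey only a few thousand. Its goal is often the logistic regression that it would have fitted had everyone answered. Since the logistic model is rarely correct, the guarantee should hold for arbitrary labels.

Importance sampling offers one route. If rows are sampled with probabilities that depend only on the covariates, then only the sampled rows need labels. Mai, Musco and Rao (2021) showed in this way that $\tilde O(d\mu^2/\varepsilon^2)$ labels give a $(1+\varepsilon)$-approximation, where $\mu$ measures how close the data are to being separable. Munteanu and Omlor (2024) improved the sample size to $\tilde O(d\mu/\varepsilon^2)$.

These results leave the label complexity undetermined for two reasons. First, they approximate the loss at every parameter, which costs logarithmic factors that a learner may not need to pay. Second, the lower bounds we know of concern storing the loss function, and they treat $\mu$ and $\varepsilon$ separately. For least squares the optimal number of labels is known to be $\Theta(d/\varepsilon)$ (Chen and Price 2019). We settle the corresponding question: *How many labels does agnostic logistic regression require, and does choosing them adaptively help?*

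Our starting point is Generative Augmented Inference (GAI) of Lu, Wang, Zhang and Zhang (2026). In a generalized linear model (GLM) the label enters the loss linearly. GAI exploits this by imputing all labels and adding an inverse-probability-weighted correction. The resulting score is valid however poor the imputation is, and its labeling noise comes only from the imputation residual. GAI uses this for asymptotic inference. We use it for a finite-sample, worst-case guarantee, by repeating two steps:

1. **Impute and query.** The current fit predicts every label. One label is drawn with probabilities that depend on the current margins.
2. **Correct and refit.** The queried label removes the bias of the imputation, and a proximal step refits the model on all rows.

### 1.1 Contribution

1. **Methodology.** SAR uses $O(ds/\varepsilon^2)$ labels and competes with every parameter whose total absolute margin is at most $s$ times its loss (Theorem 1). It needs no assumption on the labels and no estimate of the optimal loss. The main technical step is a bound on total sensitivity that has no logarithmic factor (Lemma 1).
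2. **Optimality.** Every algorithm needs $\Omega(d\mu/\varepsilon^2)$ labels, and every nonadaptive algorithm needs $\Omega(d\mu\log d/\varepsilon^2)$ (Theorem 2). SAR is therefore optimal up to a universal constant.
3. **Other losses.** The same upper bound holds for the hinge loss and other convex Lipschitz margin losses (Theorem 3). For the hinge loss, the best earlier bound we know of is $\tilde O(d\mu^2/\varepsilon^2)$.

## 2. Literature Review

**Coresets for Classification.** Munteanu et al. (2018) introduced $\mu$ after showing that logistic regression has no small coresets in general. The closest results to ours are those of Mai et al. (2021) and Munteanu and Omlor (2024). A coreset approximates the whole loss function, whereas SAR returns only a near-minimizer. Dexter, Drineas and Khanna (2024) proved space lower bounds of $\tilde\Omega(d/\varepsilon^2)$ for constant $\mu$ and $\tilde\Omega(d\mu)$ for constant $\varepsilon$.

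**Active Regression.** Lewis weights (Lewis 1978, Cohen and Peng 2015) give nearly optimal label bounds for $\ell_1$ regression (Chen and Dereziński 2021, Parulekar et al. 2021). Musco et al. (2022) bound the total sensitivity of Huber-type losses up to a logarithm. Our proof of Lemma 1 uses scale-dependent Lewis-type weights, as do Jambulapati et al. (2024). A matrix Jensen inequality makes the sum over scales converge.

**Augmented Estimation.** Our pseudo-label is the augmented inverse-probability construction of Robins, Rotnitzky and Zhao (1994), in the GLM form of Lu et al. (2026). Zrnic and Candès (2024) combine this construction with active sampling for inference. Patrini et al. (2016) study losses that split into a label-free part and a linear part.

**Bandits.** Adaptivity removes a logarithm in best-arm identification (Even-Dar et al. 2006, Mannor and Tsitsiklis 2004), and our lower bounds embed that problem. The square-root regularizer comes from Audibert and Bubeck (2009). Splitting variables into positive and negative parts follows Kivinen and Warmuth (1997). The proof of Theorem 3 follows the Bayesian potential method of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019).

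## 3. Problem Formulation

### 3.1 A Misspecified Binary Regression Model

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, and let $y\in\{\pm1\}^n$ be fixed and unknown. Without loss of generality, $X$ has full column rank and no zero row. Write $t_\pm=\max\{\pm t,0\}$ and
$$f_y(\beta)=\sum_{i=1}^n\ell(y_ix_i^\top\beta),\qquad f_0=n\ell(0).$$

**Assumption 1 (Regularity).** *The loss $\ell$ is convex, nonincreasing and 1-Lipschitz, with $\ell(0)>0$ and $\ell(t)\ge t_-$.*

**Assumption 2 (Canonical Loss).** *For all $t$, $\ell(-t)-\ell(t)=t$.*

The logistic loss $\log(1+e^{-t})$ satisfies both assumptions. The hinge loss $(1-t)_+$ satisfies only the first. Under Assumption 2, the formula
$$f_\tau(\beta)=\frac12\sum_i\big[\ell(x_i^\top\beta)+\ell(-x_i^\top\beta)\big]-\frac12\tau^\top X\beta \tag{1}$$
extends $f_y$ to every $\tau\in\mathbb R^n$. It is convex in $\beta$ and affine in $\tau$.

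### 3.2 Label Collection

A randomized algorithm sees $X$, reads at most $m$ entries of $y$, and returns $\hat\beta$. It is *nonadaptive* if it chooses all entries before reading any. The complexity of an instance is
$$\mu_y(X)=\sup_{\beta\ne0}\frac{\sum_i(y_ix_i^\top\beta)_+}{\sum_i(y_ix_i^\top\beta)_-}.$$

Let $M(d,\mu,\varepsilon)$ be the least $m$ with the following property. For every $n$ and $X$, some algorithm achieves $f_y(\hat\beta)\le(1+\varepsilon)\min f_y$ with probability at least $2/3$, for each $y$ with $\mu_y(X)\le\mu$. Let $M^{\rm na}$ be the same quantity for nonadaptive algorithms.

For $s\ge1$ we also use a benchmark that is meaningful for every $y$:
$$L_s(y)=\min_\beta\max\{f_y(\beta),\ \|X\beta\|_1/s\}.$$
Since $f_y(0)=f_0\le f_y(\beta)+\|X\beta\|_1$ for all $\beta$,
$$f_0/(2s)\le L_s(y)\le f_0. \tag{2}$$

## 4. Methodology

### 4.1 The Challenges

Fitting only the labeled rows spends labels on the first term of (1), which is already known. Treating imputed labels as true introduces bias. The augmented score avoids both problems, but three difficulties remain.

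First, the margins can be $\mu$ times larger than the loss, so the imputation must be accurate wherever margins are large. Second, any fixed sampling distribution loses a factor $\log d$ (Theorem 2). Third, the optimal loss, which sets the required precision, is unknown.

### 4.2 Sequential Augmented Regression

**Base weights.** By Lewis's theorem (Lewis 1978, Cohen and Peng 2015), there is a probability vector $\omega$ with positive entries such that $x_i^\top(\sum_jx_jx_j^\top/\omega_j)^{-1}x_i=d\omega_i^2$ for all $i$. Put $z_i=x_i/\omega_i$. After an invertible change of parameters,
$$\sum_i\omega_iz_iz_i^\top=I,\qquad\|z_i\|_2^2=d. \tag{3}$$

**State.** We write $\beta=b/T$, where $T$ acts as an inverse loss level, and split each margin into two nonnegative parts. The state $w=(b,T,a)$ ranges over the compact convex set
$$\mathcal K=\Big\{a_i^\pm\ge0,\quad a_i^+-a_i^-=z_i^\top b,\quad\sum_i\omega_i(a_i^++a_i^-)\le s,\quad1\le f_0T\le2s\Big\}.$$

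**Objective.** For a label vector $\tau$, define
$$\Lambda_\tau(w)=Tf_\tau(b/T)-\log T,\qquad W_\tau(a)=\frac12\sum_i\omega_i\big[(1-\tau_i)a_i^++(1+\tau_i)a_i^-\big].$$
Both are convex in $w$. The inequality $u\ge1+\log u$ gives
$$\Lambda_y(w)\ge1+\log f_y(b/T). \tag{4}$$
An additive error in $\Lambda_y$ thus controls the relative error in $f_y$. The term $W_y\ge0$ is the margin mass placed on the wrong side.

**Proximal term.** Let $\psi(u',u)=(\sqrt{u'}-\sqrt u)^2/(2\sqrt u)$ be the Bregman divergence of $-\sqrt u$, and set
$$B(a',a)=\sum_i\omega_i\sum_\pm\psi(1+a_i'^{\pm},\,1+a_i^\pm).$$

**Query weights.** Let $\phi_r(t)=t^2/(r+|t|)$, which is convex and even in $t$. For a vector $r\in(0,\infty)^n$, define
$$D_r(\Delta)=\sum_j\frac{\omega_j}{\sqrt{r_j}}\,\phi_{r_j}(z_j^\top\Delta),\qquad k_i(r)=\frac{r_i}{\min\{D_r(\Delta):z_i^\top\Delta=r_i\}}.$$
The sensitivity $k_i$ is large when the margin of row $i$ can move at little proximal cost.

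> **Algorithm 1: Sequential Augmented Regression**
>
> **Require:** $X$, $s\ge1$, $\varepsilon\in(0,1]$.
>
> 1. Set $\eta=\varepsilon/16$, $\lambda=4000d\sqrt s/\eta$ and $m=\lceil4000ds/\eta^2\rceil$. Start from $b_1=0$ and $a_{1,i}^\pm=s/2$.
> 2. For $t=1,\dots,m$:
>    - **Imputation.** Set $g_i=\operatorname{sign}(x_i^\top b_t)$, with $\operatorname{sign}(0)=1$, and $r_i=1+a_{t,i}^++a_{t,i}^-$.
>    - **Query.** Draw $i_t$ from $p_i\propto\omega_ik_i(r)$ and read $y_{i_t}$.
>    - **Correction.** Set $\tau_i=g_i+\mathbf 1\{i=i_t\}(y_i-g_i)/p_i$.
>    - **Refit.** Let $w_{t+1}$ minimize $\Lambda_\tau(w)+8\eta W_\tau(a)+\lambda B(a,a_t)$ over $\mathcal K$.
> 3. **Return** $\hat\beta=\sum_{t=1}^mb_{t+1}\big/\sum_{t=1}^mT_{t+1}$.

Once $\omega$ is computed, each round solves $n+1$ explicit convex programs in $O(n)$ variables.

## 5. Theoretical Guarantees

### 5.1 An Oracle Inequality

**Theorem 1 (Oracle Inequality).** *Under Assumptions 1 and 2, Algorithm 1 reads $O(ds/\varepsilon^2)$ labels, and for every $y\in\{\pm1\}^n$,*
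$$\mathbb E\log f_y(\hat\beta)\le\log L_s(y)+\varepsilon.$$

The proof (Appendix A.1) has three steps. It first removes the first-order effect of the imputation by unbiasedness. It then absorbs the remaining noise into the proximal term, up to a charge on wrongly imputed rows. Finally, it pays that charge with $W_y$.

Theorem 1 constrains only the comparator, so it remains informative when $\mu_y(X)=\infty$.

### 5.2 Optimal Label Complexity

**Theorem 2 (Lower Bounds).** *There is a universal $c>0$ such that, for the logistic loss and for the hinge loss, and for all $d\ge2$, $\mu\ge32$ and $0<\varepsilon\le1/800$,*
$$M(d,\mu,\varepsilon)\ge\frac{c\,d\mu}{\varepsilon^2},\qquad M^{\rm na}(d,\mu,\varepsilon)\ge\frac{c\,d\mu\log d}{\varepsilon^2}.$$

**Corollary 1 (Label Complexity of Logistic Regression).** *For the logistic loss, $M(d,\mu,\varepsilon)=O(d\mu/\varepsilon^2)$ for all $d,\mu\ge1$ and $\varepsilon\in(0,1]$. In the range of Theorem 2,*
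$$M(d,\mu,\varepsilon)=\Theta(d\mu/\varepsilon^2).$$

The proofs are in Appendices A.2 and A.3.

### 5.3 Source of Label Savings

*Source (I): Unlabeled rows.* The curvature of the loss is computed exactly on the whole pool. Only the $d$-dimensional vector $X^\top y$ is estimated.

*Source (II): Imputation.* Noise is charged only to wrongly imputed rows. Their margin mass is at most $1+2W_y$, while the mass of all rows can be of order $s$. This makes the bound linear in $s$ instead of quadratic.

*Source (III): Adaptivity.* The query distribution follows the current margins, and its normalizing constant has no logarithm (Lemma 1). Theorem 2 shows that a fixed design cannot achieve this.

## 6. Extension to the Hinge Loss

Without Assumption 2, substituting pseudo-labels can make the refit nonconvex. We instead impute labels from a posterior distribution and apply the minimax theorem.

**Theorem 3 (General Losses).** *Under Assumption 1 alone, for every $X$, $s\ge1$ and $\varepsilon\in(0,1]$, some adaptive algorithm reads $O(ds/\varepsilon^2)$ labels and satisfies $\mathbb E\log f_y(\hat\beta)\le\log L_s(y)+\varepsilon$ for every $y$. Consequently, Corollary 1 also holds for the hinge loss.*

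The proof is in Appendix B. It does not give an efficient algorithm.

## 7. Conclusion

Agnostic logistic regression has label complexity $\Theta(d\mu/\varepsilon^2)$, and nonadaptive designs lose at least a factor $\log d$. The optimal rate is reached by imputing all labels, correcting the imputation without bias, and letting the fit guide the next query.

The corollary is for constant success probability, and we have not optimized the constants. We have not determined the optimal dependence on the confidence level, the number of adaptive rounds needed, or the exact nonadaptive complexity.

# Appendices

## A. Supporting Results for Section 5

### A.1 Proof of Theorem 1

We use two lemmas, proved in A.4 and A.5.

**Lemma 1 (Total Sensitivity).** *Let $r\in(0,\infty)^n$ and $k_i=k_i(r)$.*

*(i) For all $i$, $\Delta\in\mathbb R^d$ and $\eta\in(0,1]$, we have $|z_i^\top\Delta|\le\eta r_i+k_iD_r(\Delta)/\eta$.*

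*(ii) $\sum_i\omega_ik_i\le33\,d\,(\sum_i\omega_ir_i)^{1/2}$.*

**Lemma 2 (Curvature).** *(i) If $0<u\le r$ and $u'\ge0$, then $\psi(u',u)\ge\phi_r(u'-u)/(8\sqrt r)$.*

*(ii) If $(b,T,a),(b',T',a')\in\mathcal K$ and $r_i=1+a_i^++a_i^-$, then $B(a',a)\ge D_r(b'-b)/16$.*

For $r$ as in Lemma 2(ii), we have $\sum_i\omega_ir_i\le2s$. Hence
$$K:=\sum_i\omega_ik_i\le47d\sqrt s. \tag{5}$$

*The comparator.* Let $\beta^*$ attain $L=L_s(y)$. Define $w^*$ by $T^*=1/L$, $b^*=\beta^*/L$ and $a_i^{*\pm}=(z_i^\top b^*)_\pm$. By (2) and the definition of $L$, we have $w^*\in\mathcal K$. Since $\ell(t)\ge t_-$,
$$W_y(a^*)\le T^*f_y(\beta^*)\le1,\qquad\Lambda_y(w^*)\le1+\log L. \tag{6}$$
The bound $(\sqrt{u'}-\sqrt u)^2\le u'+u$ gives
$$B(a^*,a_1)\le\frac{4+2s}{2\sqrt{1+s/2}}\le3\sqrt s. \tag{7}$$

*Step 1 (unbiasedness).* Fix a round $t$, and let $\mathbb E_t$ condition on earlier rounds. Put $J_\tau=\Lambda_\tau+8\eta W_\tau$. Since $J_\tau$ is convex, optimality of $w_{t+1}$ and the three-point identity for Bregman divergences give
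$$J_\tau(w_{t+1})-J_\tau(w^*)\le\lambda\big[B(a^*,a_t)-B(a^*,a_{t+1})-B(a_{t+1},a_t)\big]. \tag{8}$$
On $\mathcal K$ we have $\omega_i(a_i^+-a_i^-)=x_i^\top b$. Therefore (1) gives
$$J_y(w)-J_\tau(w)=\alpha(\tau-y)^\top Xb,\qquad\alpha=(1+8\eta)/2\le1.$$
Since $\mathbb E_t\tau=y$, the term $(\tau-y)^\top X(b_t-b^*)$ has conditional mean zero. With $\Delta=b_{t+1}-b_t$, it follows that
$$\mathbb E_t[J_y(w_{t+1})-J_y(w^*)]\le\mathbb E_t\big[J_\tau(w_{t+1})-J_\tau(w^*)+|(\tau-y)^\top X\Delta|\big]. \tag{9}$$

*Step 2 (absorbing the noise).* Let $\chi_i=\mathbf 1\{y_i\ne g_i\}$ and $V_t=\sum_i\omega_i\chi_ir_i$. Write $\tau-y=(\tau-g)-(y-g)$. Lemma 1(i) and the identity $\omega_ik_i/p_i=K$ give
$$
\begin{aligned}
|(\tau-y)^\top X\Delta|
&\le\frac{2\omega_{i_t}\chi_{i_t}}{p_{i_t}}|z_{i_t}^\top\Delta|+2\sum_i\omega_i\chi_i|z_i^\top\Delta|\\
&\le2\eta\,\frac{\omega_{i_t}\chi_{i_t}r_{i_t}}{p_{i_t}}+2\eta V_t+\frac{4K}{\eta}D_r(\Delta).
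\end{aligned}
$$
The first two terms together have conditional mean $4\eta V_t$. By Lemma 2(ii) and (5), the last term is at most $(64K/\eta)B(a_{t+1},a_t)\le\lambda B(a_{t+1},a_t)$. Combining this with (8) and (9),
$$\mathbb E_t[J_y(w_{t+1})-J_y(w^*)]\le\lambda\,\mathbb E_t[B(a^*,a_t)-B(a^*,a_{t+1})]+4\eta V_t. \tag{10}$$

*Step 3 (paying for imputation errors).* If $\chi_i=1$, then $W_y(a_t)$ counts the larger of $a_{t,i}^+$ and $a_{t,i}^-$. Hence $V_t\le1+2W_y(a_t)$.

Sum (10) over $t$ and take expectations. The terms $8\eta W_y(a_t)$ on the two sides telescope. Using (7), $W_y(a_1)=s/2$ and $W_y(a_{m+1})\ge0$, we obtain
$$\frac1m\sum_{t=1}^m\mathbb E\Lambda_y(w_{t+1})\le\Lambda_y(w^*)+8\eta W_y(a^*)+4\eta+\frac{3\lambda\sqrt s+4\eta s}{m}.$$
By (6) and the choices of $\lambda$ and $m$, the right side is at most $1+\log L+16\eta$. By convexity of $\Lambda_y$ and (4), the left side is at least $1+\mathbb E\log f_y(\hat\beta)$. Since $16\eta=\varepsilon$, the theorem follows. ∎

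### A.2 Proof of Theorem 2

*Step 1 (the instance).* Put $q=4/\mu\le1/8$ and $\gamma=200\varepsilon\le1/4$. Take a large integer $n_1$, an integer $n_0\ge dn_1/\varepsilon$, and $\rho=n_0/(8qn_1)$. The pool contains $n_0$ copies of $(1,\dots,1)$, all labeled $+1$. For each $j\le d$, it also contains a group of $n_1$ copies of $\rho e_j$, where $e_j$ is the $j$th unit vector.

Draw $J$ uniformly from $\{1,\dots,d\}$. Label each row of group $j$ as $-1$ independently, with probability $q(1-\gamma)$ if $j=J$ and $q$ otherwise. Let $q_j$ be the realized fraction of negative labels in group $j$. Choose $n_1$ so large that, with probability at least $0.99$, every $q_j$ is within $\gamma q/10$ of its mean. Work on this event until Step 3.

We have $\min\{q_j,1-q_j\}\ge q/2$. For every $\beta$,
$$\|X\beta\|_1\le\rho n_1(1+8q)\|\beta\|_1,\qquad\sum_i(y_ix_i^\top\beta)_-\ge\rho n_1\frac q2\|\beta\|_1.$$
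Thus $\mu_y(X)\le2/q+16\le\mu$.

*Step 2 (a near-minimizer identifies $J$).* Put $c_j=q_j/(8q)$, $c_j'=(1-q_j)/(8q)$ and $S=\sum_j\beta_j$. Both losses satisfy $t_-\le\ell(t)\le t_-+1$. Therefore $G\le f_y/n_0\le G+\varepsilon$, where
$$G(\beta)=\ell(S)+\sum_j\big[c_j(\beta_j)_++c_j'(\beta_j)_-\big].$$
For $j\ne J$, we have $c_j\ge c_J+\gamma/10$ and $c_j'\ge\gamma/10$. With $h(S)=\ell(S)+c_JS$, this gives
$$G(\beta)\ge h(S)+\frac\gamma{10}\sum_{j\ne J}|\beta_j|. \tag{11}$$

Since $1/16\le c_J\le1/8$, the function $h$ decreases on $(-\infty,1/4]$ and attains its minimum $h^*$ at some $S^*>0$. Moreover, $G(S^*e_J)=h^*\le\ell(2)+1/4<0.38$. For $S\le1/4$, we have $h(S)\ge\ell(1/4)>0.57$.

If $f_y(\beta)\le(1+\varepsilon)\min f_y$, then $G(\beta)\le(1+\varepsilon)(h^*+\varepsilon)\le h^*+2\varepsilon$. By (11), $S>1/4$ and $\sum_{j\ne J}|\beta_j|\le1/10$. So $\beta_J$ is the unique largest coordinate. Any valid algorithm thus yields an estimate $\hat J$ with $\Pr(\hat J=J)\ge0.99\cdot\frac23=0.66$.

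*Step 3 (adaptive algorithms).* Let $P_j$ be the law of the algorithm's transcript given $J=j$. Let $P_0$ be its law when every group has negative-label probability $q$. The KL divergence between Bernoulli laws with means $q$ and $q(1-\gamma)$ is at most $2q\gamma^2$ in either direction.

Let $m_j$ count the distinct rows queried in group $j$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le2q\gamma^2\,\mathbb E_0m_j$. By Pinsker's and Jensen's inequalities,
$$0.66\le\frac1d\sum_jP_j(\hat J=j)\le\frac1d+\sqrt{\frac{mq\gamma^2}d}.$$
Since $d\ge2$, we get $m\ge0.025\,d/(q\gamma^2)$. This is the first bound.

*Step 4 (nonadaptive algorithms).* Condition on a query set for which the success probability is at least $0.66$. The numbers $m_j$ are now fixed. At most $d/8$ groups have $m_j>8m/d$, and at most $d/8$ have $P_0(\hat J=j)>8/d$.

For the other groups, apply the inequality $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$ with $P=P_j$, $Q=P_0$ and $E=\{\hat J=j\}$. For $d>8$, this gives
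$$0.66\le\frac14+\frac{16mq\gamma^2/d+\log2}{\log(d/8)}.$$
The second bound follows for $d\ge1000$. For smaller $d$, it follows from the first bound after decreasing $c$. ∎

### A.3 Proof of Corollary 1

If $\mu_y(X)\le\mu$, then $\|X\beta\|_1\le(1+\mu)f_y(\beta)$ for every $\beta$. Hence $L_{1+\mu}(y)=\min f_y$.

Apply Theorem 1 with $s=1+\mu$ and accuracy $\varepsilon/6$. The variable $\log(f_y(\hat\beta)/\min f_y)$ is nonnegative and has mean at most $\varepsilon/6$. Since $\log(1+\varepsilon)\ge\varepsilon/2$, Markov's inequality shows that it exceeds $\log(1+\varepsilon)$ with probability at most $1/3$. Theorem 2 gives the matching lower bound. ∎

### A.4 Proof of Lemma 1

Write $D=D_r$ and $D_i=r_i/k_i$.

*Part (i).* Let $\nu=|z_i^\top\Delta|/r_i$. The claim is immediate if $\nu\le\eta$, so suppose $\nu>\eta$. Since $\phi_r(\nu t)\ge\min\{\nu^2,\nu\}\phi_r(t)$,
$$D(\Delta)\ge\min\{\nu^2,\nu\}\,D(\Delta/\nu)\ge\eta\nu D_i.$$
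Thus $k_iD(\Delta)/\eta\ge\nu r_i=|z_i^\top\Delta|$.

*Part (ii).* Write $\mathsf E$ for the average over $i\sim\omega$. Multiplying $r$ by $R>0$ multiplies each $k_i$ by $\sqrt R$. We may therefore assume $\mathsf Er=1$. The main claim is
$$\mathsf E\big[r_i\,\mathbf 1\{D_i<\kappa^2/d\}\big]\le8\kappa^{5/2}\qquad\text{for all }0<\kappa\le1. \tag{12}$$

*Step 1 (weights at scale $\kappa$).* We show that there is a matrix $H\succ0$ with
$$H=\mathsf E[c_iz_iz_i^\top],\qquad c_i=\frac1{\sqrt{r_i}\,(r_i+\kappa Q_i)},\qquad Q_i=\Big(\frac{z_i^\top H^{-1}z_i}d\Big)^{1/2}. \tag{13}$$
Maximize $\log\det A-\mathsf E\,\Gamma_i(z_i^\top Az_i)$ over $A\succ0$, where
$$\Gamma_i(u)=\int_0^u\frac{dv}{\sqrt{r_i}\,(r_i+\kappa\sqrt{v/d})}.$$
Each $\Gamma_i$ is nonnegative and grows like $\sqrt u$. Also, $\max_iz_i^\top Az_i\ge\operatorname{tr}A$ by (3). So the objective tends to $-\infty$ as $\operatorname{tr}A\to\infty$, and also as $\det A\to0$. A maximizer therefore exists, and its stationarity condition is (13) with $H=A^{-1}$.

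*Step 2 (locating small values of $D_i$).* Suppose $\Delta^\top H\Delta=\kappa^2/d$. By Cauchy–Schwarz, $|z_j^\top\Delta|\le\kappa Q_j$ for all $j$. Hence
$$D(\Delta)\ge\mathsf E[c_j(z_j^\top\Delta)^2]=\kappa^2/d.$$
The function $D$ is nondecreasing along rays from the origin. So $D(\Delta)<\kappa^2/d$ implies $\Delta^\top H\Delta<\kappa^2/d$, and therefore $|z_i^\top\Delta|<\kappa Q_i$. Taking $\Delta$ to attain $D_i$,
$$D_i<\kappa^2/d\quad\Longrightarrow\quad r_i<\kappa Q_i. \tag{14}$$

*Step 3 (a moment bound).* By (13) and (3),
$$\mathsf E[c_i\,z_i^\top H^{-5/4}z_i]=\operatorname{tr}H^{-1/4}=\mathsf E[z_i^\top H^{-1/4}z_i].$$
The vector $z_i/\sqrt d$ has unit length. Jensen's inequality for the spectral measure of $H^{-1}$ at this vector gives
$$z_i^\top H^{-5/4}z_i\ge dQ_i^{5/2},\qquad z_i^\top H^{-1/4}z_i\le dQ_i^{1/2}.$$
It follows that
$$\mathsf E[cQ^{5/2}]\le\mathsf E[Q^{1/2}]. \tag{15}$$

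If $Q_i\ge2(1+r_i)$, then $c_iQ_i^2\ge Q_i/(2\sqrt{r_i})\ge2$. Hence, for every $i$,
$$Q_i^{1/2}\le\tfrac12c_iQ_i^{5/2}+\sqrt{2(1+r_i)}.$$
The last term has average at most $2$. Averaging and using (15) gives $\mathsf E[Q^{1/2}]\le4$, and so $\mathsf E[cQ^{5/2}]\le4$.

If $r_i<\kappa Q_i$, then
$$c_iQ_i^{5/2}\ge\frac{Q_i^{3/2}}{2\kappa\sqrt{r_i}}\ge\frac{r_i}{2\kappa^{5/2}}.$$
Together with (14), this proves (12).

*Step 4 (integrating over scales).* Apply (12) with $\kappa=\sqrt{du}$ for $u\le1/d$, and use $\mathsf Er=1$ for larger $u$:
$$\mathsf Ek=\int_0^\infty\frac{\mathsf E[r_i\mathbf 1\{D_i<u\}]}{u^2}\,\mathrm du\le8d^{5/4}\int_0^{1/d}u^{-3/4}\,\mathrm du+\int_{1/d}^\infty u^{-2}\,\mathrm du=33d.\qquad∎$$

### A.5 Proof of Lemma 2

Let $\delta=u'-u$. Then $(\sqrt{u'}+\sqrt u)^2\le2(u+u')\le4(r+|\delta|)$. Therefore
$$\psi(u',u)=\frac{\delta^2}{2\sqrt u\,(\sqrt{u'}+\sqrt u)^2}\ge\frac{\phi_r(\delta)}{8\sqrt r}.$$

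For (ii), put $\delta^\pm=a_i'^\pm-a_i^\pm$ and $t=\delta^+-\delta^-=z_i^\top(b'-b)$. Since $\phi_{r_i}$ is convex and even,
$$\phi_{r_i}(\delta^+)+\phi_{r_i}(\delta^-)\ge2\phi_{r_i}(t/2)\ge\phi_{r_i}(t)/2.$$
Apply (i) with $u=1+a_i^\pm\le r_i$ and sum over $i$ with weights $\omega_i$. ∎

## B. Supporting Results for Section 6

### B.1 Proof of Theorem 3

Below, $C$ denotes a universal constant. For each $y$, let $w_y=(b_y,T_y,a_y)\in\mathcal K$ be the comparator of A.1. Its construction and (6) use only Assumption 1. Put $P_y(w)=Tf_y(b/T)$, so that $\Lambda_y=P_y-\log T$. By (4) and (6), it suffices to find an algorithm whose output $\hat w\in\mathcal K$ satisfies
$$\mathbb E\Lambda_y(\hat w)-\Lambda_y(w_y)\le\varepsilon\qquad\text{for every }y. \tag{16}$$

There are finitely many label vectors and finitely many query trees of depth $m$, and $\mathcal K$ is compact. So the risk vectors of randomized algorithms form a compact convex set. By the minimax theorem, it suffices to achieve (16) on average under an arbitrary known prior on $y$.

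*Step 1 (the query rule).* At a given round, let $\bar{\mathbb E}$ be the posterior expectation. Put $w=(b,T,a)=\bar{\mathbb E}w_y\in\mathcal K$, $r_i=1+a_i^++a_i^-$ and $\theta=f_0T\in[1,2s]$.

Let $g_i$ be the more probable value of $y_i$, and let $\pi_i\le1/2$ be the posterior probability that $y_i\ne g_i$. Let $(\Delta_i,\delta_i)$ be the change in $(b,\theta)$ caused by conditioning on $y_i\ne g_i$, and set it to zero if $\pi_i=0$. Query row $i$ with probability
$$p_i=\frac{\omega_ik_i}{2K}+\frac1{2n}.$$

Posterior means are martingales. Consider the concave potential
$$\sqrt\theta+\sum_i\omega_i\sum_\pm\sqrt{1+a_i^\pm}\ \in\ [0,4\sqrt s].$$
Its expected decrease $I$ in this round equals the expected Bregman divergence. Keep only the outcomes $y_i\ne g_i$ and apply Lemma 2:
$$I\ge\sum_ip_i\pi_i\Big[\frac{D_r(\Delta_i)}{16}+\frac{\phi_\theta(\delta_i)}{8\sqrt\theta}\Big]. \tag{17}$$

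*Step 2 (excess loss of the posterior mean).* Define
$$A=\sum_i\omega_i\pi_i|z_i^\top\Delta_i|,\qquad A'=\frac1n\sum_i\pi_i|\delta_i|,\qquad Z=2A+A'.$$
The $i$th summand of $P_y$ has the subgradient $\big(y_i\ell'(t)x_i,\ \ell(t)-t\ell'(t)\big)$ in $(b,T)$, where $t=y_ix_i^\top b/T$. Assumption 1 gives $|\ell'(t)|\le1$ and $0\le\ell(t)-t\ell'(t)\le\ell(0)$.

Write this subgradient as its value at $y_i=g_i$ plus a correction supported on the event $y_i\ne g_i$. The first part contributes nothing on average, because $\bar{\mathbb E}(w-w_y)=0$. Jensen's inequality for $-\log T$ and the subgradient inequality then give
$$\bar{\mathbb E}[\Lambda_y(w)-\Lambda_y(w_y)]\le\bar{\mathbb E}[P_y(w)-P_y(w_y)]\le Z. \tag{18}$$

*Step 3 (imputation errors).* Let $U=z_i^\top b_y$. Then $\bar{\mathbb E}|U|=\bar{\mathbb E}[y_iU]+2\bar{\mathbb E}(y_iU)_-$, and
$$\bar{\mathbb E}[y_iU]=g_i(1-2\pi_i)\bar{\mathbb E}U-2g_i\pi_iz_i^\top\Delta_i\le(1-2\pi_i)\bar{\mathbb E}|U|+2\pi_i|z_i^\top\Delta_i|.$$
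Hence $\pi_i\bar{\mathbb E}|U|\le\pi_i|z_i^\top\Delta_i|+\bar{\mathbb E}(y_iU)_-$. Since $r_i=1+\bar{\mathbb E}|U|$, summing over $i$ and using (6) gives
$$\sum_i\omega_i\pi_ir_i\le A+2. \tag{19}$$
The margin $y_ix_i^\top b$ is nonpositive with posterior probability at least $\pi_i$. So (6) and (18) give
$$\frac\theta n\sum_i\pi_i\le\bar{\mathbb E}P_y(w)\le1+Z. \tag{20}$$

*Step 4 (conclusion).* Let $\eta=\varepsilon/20$. Lemma 1(i), (17) and (19) give
$$A\le\eta(A+2)+32KI/\eta.$$
The scalar inequality $|\delta|\le\eta\theta+2\phi_\theta(\delta)/\eta$, with (17) and (20), gives
$$A'\le\eta(1+Z)+32\sqrt\theta\,I/\eta.$$
By (5), these imply $Z\le2\eta Z+5\eta+Cd\sqrt s\,I/\eta$. Since $\eta\le1/4$, we get $Z\le10\eta+2Cd\sqrt s\,I/\eta$.

The expected values of $I$ over all rounds sum to at most $4\sqrt s$. Return the posterior mean from a uniformly random one of the $m$ rounds. By (18), its average excess is at most $10\eta+8Cds/(\eta m)$. This is at most $\varepsilon$ for some $m=O(ds/\varepsilon^2)$, which proves (16).

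The statement about the hinge loss follows from the argument of A.3 and Theorem 2. ∎
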